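# How Many Matchings Matter in κ-Missing Approval Voting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In voting on matchings under κ-missing approval, each voter names a matching and approves every outcome that omits at most κ of its edges. For maximal matchings, Boehmer and Dierking showed that only $O(|V||E|^{3\kappa})$ candidates receive any approval, which makes all their problems polynomial for fixed κ. We determine how far this can be improved. For fixed $\kappa\ge2$, the right bound is $\Theta(|V||E|^{2\kappa})$, even if we count only Pareto optimal candidates with distinct sets of supporters. If the voters name perfect matchings, the worst-case number of such sets falls to $|V|^{\log_{3/2}\kappa\pm O(1)}$. Under the Strong Exponential Time Hypothesis, both exponents are also optimal, up to additive constants, for deciding whether some candidate has a supporter in each of several given groups. Finally, on maximal matchings we solve utilitarian welfare and the Condorcet problems with running-time exponent $\omega\kappa/6+O(\log\kappa)$, where $\omega$ is the matrix multiplication exponent. Under the Clique Hypothesis, this is optimal up to the logarithmic term.

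## 1 Introduction

Mira runs a clinic and has to assign residents to wards. Every senior physician hands her a proposal and promises to accept any plan that changes at most κ of the proposed pairs. The clinic has not yet decided whether it wants as many satisfied physicians as possible, or a satisfied physician in every department. Mira would therefore like a shortlist that contains a best plan for either goal. How long must this list be? And once the goal is fixed, can she do better than reading through it?

Mira faces an instance of *voting on matchings*, introduced by Boehmer and Dierking [2]. Most problems in this model are intractable. Their broadest positive result concerns κ-missing approval when all matchings are maximal. With voter set $V$ and edge set $E$, only $O(|V||E|^{3\kappa})$ candidates are then approved by anyone [2, Theorem 6.1]. Enumerating these solves all ten problems they study, and they give no lower bound for this case.

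### 1.1 Our Contributions

We prove nearly matching upper and lower bounds for both of Mira's questions (see Table 1). The *Pareto frontier* is the family of inclusion-maximal sets of voters who approve a common candidate. A shortlist that serves every monotone goal needs one candidate for each of these sets.

| Quantity or problem | Preferred matchings | Upper bound | Lower bound | Assumption |
|---|---|---|---|---|
| Size of the frontier | maximal | $O(\lvert V\rvert\lvert E\rvert^{2\kappa})$ | $\Omega(\lvert V\rvert\lvert E\rvert^{2\kappa})$ | none |
| Size of the frontier | perfect | $O(\lvert V\rvert^{\log_{3/2}\kappa+2})$ | $\Omega(\lvert V\rvert^{\log_{3/2}\kappa-6})$ | none |
| Group Egalitarian Welfare | maximal | $n^{2\kappa+O(1)}$ | $n^{2\kappa+1-\varepsilon}$ | SETH |
| Group Egalitarian Welfare | perfect | $n^{\log_{3/2}\kappa+O(1)}$ | $n^{\log_{3/2}\kappa-6}$ | SETH |
| Utilitarian Welfare, w(s)CW-Verification, sCW-Existence | maximal | $n^{\omega\kappa/6+O(\log\kappa)}$ | $n^{\omega(\kappa+2)/6-\varepsilon}$ | Clique |
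| Egalitarian Welfare, Pareto problems | maximal | $(\kappa+1)^{2\kappa}n^{O(1)}$ | | |

*Table 1: Worst-case bounds for fixed κ. Here $n$ counts voters, edges and groups. The lower bounds need $\kappa\ge2$, and those in rows 2 and 4 need $\kappa\ge5$ and $\kappa\ge26$. Candidates are always the maximal matchings.*

In Section 3, we bound the frontier. Our main construction shows that for perfect matchings the exponent is a logarithm with base exactly $3/2$. The base arises because restoring one edge can displace two.

In Section 4, we turn both examples into computational lower bounds, so enumeration is essentially optimal for general monotone goals. For utilitarian welfare it is not: the exponent falls from $3\kappa$ to less than $0.396\kappa+O(\log\kappa)$. Section 5 transfers this result to Condorcet winners. A statement marked (★) is proved in the appendix.

### 1.2 Related Work

On a disjoint union of stars, maximal matchings are strings and κ-missing approval is closeness in Hamming distance. We use several ideas from string problems.

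Marx [8] showed that a center at distance $d$ can be located using $\log_2 d+O(1)$ input strings. He also ruled out exponent $o(\log d)$ for Closest Substring under the Exponential Time Hypothesis. Lemma 3.2 adapts his exchange argument, and the uneven weights in our main example are modelled on his analysis of half-covering hypergraphs. His bounds fix the exponent up to a constant factor, while ours fix it up to an additive constant. Eiben et al. [4] obtain a logarithmic exponent for binary Closest String with Outliers. Proposition 4.1 adapts the search tree of Gramm, Niedermeier and Rossmanith [6].

The reduction from Clique in Theorem 4.5 is that of Boucher and Ma [3], read on stars. Our contribution there is the matching algorithm for all graphs. The closest algorithmic work is by Fischer, Künnemann and Redzic [5], whose bounds for Maximum $k$-Coverage give exponent $\omega k/6$ at bounded frequency. Our voters have general thresholds instead of coverage conditions, and a solution can contain $2\kappa$ new edges at unknown places. We also use matrix multiplication as in [9], a split by degree as in [1], and the grouping of SAT variables as in [10].

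## 2 Preliminaries

Let $G=(W,E)$ be a graph without isolated nodes and let $V$ be a nonempty set of voters. The *candidates* are the maximal matchings of $G$. Each voter $v$ has a preferred matching $M_v$, which is **always maximal**. An instance is *perfect* if every $M_v$ is a perfect matching. Its candidates are still all maximal matchings. Two distinct edges *touch* if they share a node.

### 2.1 Utility Functions

Fix $\kappa\ge1$. Voter $v$ *approves* a matching $M$, and has utility one, if $|M_v\setminus M|\le\kappa$. Otherwise $v$ *rejects* $M$ and has utility zero. Let $S(M)$ be the set of approving voters. Extending a matching never loses an approval, so our algorithms may work with non-maximal matchings.

The first part of the following lemma is from [2].

**Lemma 2.1.** *If $v$ approves $M$, then $|M\setminus M_v|\le2\kappa$. If $u$ also approves $M$, then $|M_u\setminus M_v|\le3\kappa$.*

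*Proof.* By maximality, each edge of $M\setminus M_v$ touches an edge of $M_v\setminus M$. Each of the latter is touched by at most two edges of $M$. Finally, $|M_u\setminus M_v|\le|M_u\setminus M|+|M\setminus M_v|$. ∎

### 2.2 Solution Concepts

The *Pareto frontier* consists of the inclusion-maximal sets $S(M)$. A candidate $M$ is *strongly Pareto optimal* if $S(M)$ is on the frontier. It is *weakly Pareto optimal* unless some candidate gives every voter a higher utility. The *Pareto problems* are to construct and to verify such candidates. Deleting edges that no voter names, as is done in [2], does not change the frontier.

**Utilitarian Welfare** asks whether $\max_M|S(M)|$ reaches a given number. **Egalitarian Welfare** asks whether $S(M)=V$ for some $M$. We add the following generalization, which also models stakeholders who submit several proposals.

**Definition 2.2 (Group Egalitarian Welfare).** Given an instance and a family of possibly overlapping groups of voters, is there a candidate approved by at least one member of every group?

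The majority margin of $M$ over $M'$ is $|S(M)|-|S(M')|$. Hence a *weak Condorcet winner* (wCW) is a candidate maximizing $|S(M)|$, and a *strong* one (sCW) is the only such candidate [2, Lemma 5.1]. The verification problems ask whether a given candidate is such a winner. The existence problems ask whether there is one, which is trivial in the weak case.

### 2.3 Complexity Assumptions

Let $n=|V|+|E|$, plus the number of groups if there are any. Asymptotic notation hides factors that depend on κ, but constants hidden **in exponents** are absolute. Let $2\le\omega<2.372$ be the matrix multiplication exponent.

- The *Strong Exponential Time Hypothesis* (SETH) [7] says that there is no $\delta>0$ such that, for all $q$, $q$-SAT with $\nu$ variables can be solved in time $O(2^{(1-\delta)\nu})$.
- The *Clique Hypothesis* (see, e.g., [5]) says that for no $k\ge3$ and $\varepsilon>0$ can a $k$-clique in an $N$-node graph be detected in time $O(N^{\omega k/3-\varepsilon})$.

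## 3 Pareto Optimality

We bound the size of the frontier, first in general and then for perfect instances.

### 3.1 Maximal Matchings

**Theorem 3.1.** *At most $|V|(|E|+1)^{2\kappa}$ candidates are approved by some voter. For every $\kappa\ge2$, there are arbitrarily large instances whose frontier has size $\Omega(|V||E|^{2\kappa})$.*

*Proof.* Let $v$ approve a candidate $M$ and put $A=M\setminus M_v$. Since $M$ is maximal, it consists of $A$ and all edges of $M_v$ that touch no edge of $A$. So $v$ and $A$ determine $M$, and $|A|\le2\kappa$ by Lemma 2.1.

*Construction:* Take a complete graph on $2\kappa+1$ *hubs* and attach $N$ pendant edges to each hub. For each hub $h$, each pendant edge $e$ at $h$, and each perfect matching $J$ of the other $2\kappa$ hubs, create a voter $(e,J)$ who names $J\cup\{e\}$. This matching covers all hubs and is therefore maximal. It has $\kappa+1$ edges, so the voter approves exactly the matchings that intersect it.

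The voters with the same $h$ and $J$ form a *block*. A *selection* is a matching that consists of one pendant edge at each hub.

*Correctness:* A selection $M$ is approved by exactly the voters $(e,J)$ with $e\in M$. So it has a supporter in every block.

Conversely, let $M$ have a supporter in every block, and fix a hub $h$. The other hubs have $2\kappa-1>\kappa$ pairwise disjoint perfect matchings, and $M$ has at most κ edges between hubs. So one of these perfect matchings, say $J$, avoids $M$. The supporter in block $(h,J)$ then forces a pendant edge at $h$ into $M$. Thus $M$ is a selection.

It follows that a matching approved by all supporters of a selection equals that selection. The frontier therefore has at least $N^{2\kappa+1}$ members, while $|V|,|E|=\Theta(N)$. ∎

### 3.2 Perfect Matchings

The next lemma shows that a few voters reveal where a solution deviates from one voter's proposal. It holds for all instances, perfect or not. The forced set $F_0$ is needed only for Section 5.

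**Lemma 3.2.** *Let $r\in V$ and $F_0\subseteq E$ with $|F_0|\le1$. With polynomial work per member, one can list a family $\mathcal R$ of $O(|V|^{\log_{3/2}\kappa+1})$ subsets of $M_r$ with the following property. Whenever a set $S\ni r$ of voters approves a common matching containing $F_0$, it approves such a matching $M$ with $M_r\setminus M\in\mathcal R$.*

*Proof.* Among the matchings that contain $F_0$ and are approved by all of $S$, let $M$ minimize the size of $R=M_r\setminus M$. Note that $|R|\le\kappa$. Let $Y\subseteq R$ be a nonempty set of edges that do not touch $F_0$. We claim that some $v\in S$ satisfies
$$|Y\cap M_v|<\tfrac23|Y|. \tag{1}$$

Form $M'$ by adding $Y$ to $M$ and removing the edges that touch $Y$. It contains $F_0$, $Y$ and $M\cap M_r$. By minimality, some $v\in S$ rejects $M'$.

In passing from $M$ to $M'$, this voter gains $|Y\cap M_v|$ edges. Each edge that $v$ loses touches an edge of $Y$, which then cannot lie in $M_v$. So $v$ loses at most $2|Y\setminus M_v|$ edges. The loss exceeds the gain, which gives (1).

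Start with the set $Y$ of all edges of $R$ that do not touch $F_0$, and repeatedly replace $Y$ by $Y\cap M_v$. After at most $t=\lfloor\log_{3/2}\kappa\rfloor+1$ steps, $Y$ is empty. Hence there are $v_1,\dots,v_t\in S$ such that every edge of $R$ touches $F_0$ or lies in some $M_r\setminus M_{v_i}$.

By Lemma 2.1, each of these $t$ sets has at most $3\kappa$ edges. To list $\mathcal R$, try all $t$-tuples of voters that meet this bound. For each tuple, output all sets of at most κ of the at most $3\kappa t+2$ edges in question. ∎

**Theorem 3.3.** *In a perfect instance, one can list $O(|V|^{\log_{3/2}\kappa+2})$ candidates, with polynomial work for each, such that every set on the frontier equals $S(M)$ for a listed $M$.*

*Proof.* Let $S$ be on the frontier and let $r\in S$. Take $M$ from Lemma 3.2 with $F_0=\emptyset$, and put $R=M_r\setminus M$. Since $M_r$ is perfect, $M$ consists of $M_r\setminus R$ and a matching on the at most $2\kappa$ endpoints of $R$. Given $r$ and $R$, this leaves $O(1)$ possibilities. List them all and extend each to a candidate. ∎

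We now show that the base $3/2$ cannot be improved. In our gadget, choosing the wrong letter costs a voter three edges, while choosing no letter costs two. A voter is thus hurt by leaving a set of gadgets blank exactly if the voter agrees with more than a third of their letters. We spread information over the gadgets so that every set of gadgets has such a part with a short description.

*Construction:* Let $\kappa\ge5$ and write $\kappa=3\ell+2j$ with $\ell\ge1$ and $j\in\{0,1,2\}$. There are $2\ell$ *positions*, with weights
$$w_i=\log_{3/2}\frac{i+3}{i+2}\quad(1\le i\le\ell),\qquad w_i=0\quad(\ell<i\le2\ell).$$
Their total weight is
$$\lambda=\log_{3/2}\frac{\ell+3}{3}>\log_{3/2}\frac{\kappa}{9}>\log_{3/2}\kappa-6.$$
A set of positions is *admissible* if it has size $\ell$ and weight at most one.

Given a large integer $b$, choose integers $b_i$ with $bw_i\le b_i\le bw_i+2$. The *real letters* of position $i$ are the bit strings of length $b_i$. In addition, $2\ell+1$ *dummy letters* are available at every position. A *word* assigns a real letter to each position.

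The gadget of a position has two terminals $a,z$ and, for each real or dummy letter $c$, a path $a,p_c,q_c,z$. Letter $c$ is represented by the perfect matching
$$L_c=\{ap_c,\;q_cz\}\cup\{p_dq_d: d\ne c\}.$$
The graph is the disjoint union of the $2\ell$ gadgets and $j$ four-cycles. It is planar and bipartite.

A *style* $\tau$ consists of a dummy letter and a perfect matching of the four-cycles. We create a voter $(T,\sigma,\tau)$ for each admissible set $T$, each assignment $\sigma$ of real letters to $T$, and each style $\tau$. This voter names

- the letter $\sigma_i$ at each position $i\in T$,
- the dummy letter of $\tau$ at the other $\ell$ positions, and
- the four-cycle edges of $\tau$.

The voters with the same $T$ and $\tau$ form a *block*. A block has at most $2^{b+2\ell}$ voters and all $w_i\le1$, so $|V|,|E|=O(2^b)$.

A candidate *spells* $c$ at a position if it contains $ap_c$ and $q_cz$. A style is *hostile* to a candidate $M$ if $M$ spells its dummy letter nowhere and contains none of its four-cycle edges. A hostile style always exists: there are more dummy letters than positions, and every matching avoids one of the two perfect matchings of a four-cycle.

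**Lemma 3.4.**

1. *For every nonempty set $D$ of positions, some admissible $T$ has $|T\cap D|>|D|/3$. In particular, every position lies in an admissible set.*
2. *Let a candidate spell the word $x$. Voter $(T,\sigma,\tau)$ approves it if $\sigma=x|_T$. For hostile $\tau$, the converse also holds.*
3. *A candidate with a supporter in every block spells a word.*

*Proof.* (1) Let $D=\{d_1<\dots<d_s\}$ and $\rho=\lceil2s/3\rceil$. The set $\{d_\rho,\dots,d_s\}$ has $\lfloor s/3\rfloor+1\le\ell$ elements. Since $d_i\ge i$, its weight is at most
$$\sum_{i=\rho}^{s}\log_{3/2}\frac{i+3}{i+2}=\log_{3/2}\frac{s+3}{\rho+2}\le\log_{3/2}\frac{s+3}{2s/3+2}=1.$$
Fill it up to size $\ell$ with positions of weight zero.

(2) By maximality, the candidate contains all of $L_{x_i}$ at each position $i$. Moreover, $|L_d\setminus L_c|=3$ for $c\ne d$. In the gadgets, the voter therefore misses exactly $3\ell+3|\{i\in T:\sigma_i\ne x_i\}|$ edges. In the four-cycles, the voter misses at most $2j$ edges, and exactly $2j$ if $\tau$ is hostile.

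(3) We use two facts about a candidate $M$ in one gadget.

- *If $M$ spells $c\ne d$, it misses at least three edges of $L_d$.* These are $ap_d$, $q_dz$ and $p_cq_c$.
- *If $M$ does not spell $d$, it misses at least two edges of $L_d$.* This is clear if it contains neither $ap_d$ nor $q_dz$. By symmetry, suppose it contains only $ap_d$. Then $q_d$ is unmatched, so by maximality $z$ is matched to some $q_c$ with $c\neq d$. Thus $q_dz$ and $p_cq_c$ are missing.

Let $D$ be the set of positions at which $M$ spells no real letter, and suppose $D\ne\emptyset$. Take $T$ from (1) and a hostile style $\tau$. Every voter of block $(T,\tau)$ misses at least two edges at each position of $D$, at least three at each position outside $D\cup T$, and $2j$ in the four-cycles. In total this is at least
$$2|D|+3(\ell-|D\setminus T|)+2j=\kappa+3|D\cap T|-|D|>\kappa.$$
So this block contains no supporter. ∎

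**Theorem 3.5.** *For every $\kappa\ge5$, there are arbitrarily large perfect instances on planar bipartite graphs whose frontier has size $\Omega(|V|^{\log_{3/2}\kappa-6})$.*

*Proof.* For each word $x$, take a candidate that spells $x$, and a set $S_x$ on the frontier that contains all its supporters. By Lemma 3.4(2), $S_x$ contains every voter $(T,x|_T,\tau)$.

Let $M$ be any candidate with $S(M)=S_x$. It has a supporter in every block, so it spells a word $x'$. Applying Lemma 3.4(2) to a style hostile to $M$ gives $x'|_T=x|_T$ for all admissible $T$. Hence $x'=x$.

Thus $S_x$ determines $x$. There are at least $2^{\lambda b}=\Omega(|V|^\lambda)$ words. ∎

## 4 Social Welfare

A large frontier rules out short lists, but not fast algorithms. Whether enumeration can be beaten depends on the notion of welfare.

### 4.1 Egalitarian Welfare

Without groups, the exponent need not depend on κ.

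**Proposition 4.1.** *Egalitarian Welfare and the Pareto problems are solvable in time $(\kappa+1)^{2\kappa}n^{O(1)}$.*

*Proof.* We search for a matching $M$ approved by a given nonempty set $S$. Fix $r\in S$ and maintain a set $A\subseteq M\setminus M_r$, initially empty. Let $M_A$ consist of $A$ and all edges of $M_r$ that touch no edge of $A$. Then $M\cap M_r\subseteq M_A$.

If all of $S$ approve $M_A$, we stop. If some $v\in S$ rejects it, take $\kappa+1$ edges of $M_v\setminus M_A$. One of them lies in $M$, and hence in $M\setminus(M_r\cup A)$. Branch on which one to add to $A$, discarding branches in which $A$ is not a matching. By Lemma 2.1, depth $2\kappa$ suffices.

The Pareto problems reduce to at most $|V|$ such searches, as in [2, Section 4]. To verify strong optimality, test each set $S(M)\cup\{v\}$ with $v\notin S(M)$. To verify weak optimality, test $V$ if $S(M)=\emptyset$. To construct an optimal candidate, add voters greedily. ∎

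With groups, both examples from Section 3 become computational lower bounds.

**Theorem 4.2.** *Group Egalitarian Welfare is solvable in time $O(n^{2\kappa+O(1)})$, and in time $O(n^{\log_{3/2}\kappa+O(1)})$ on perfect instances. Under SETH, it is not solvable*

1. *in time $O(n^{2\kappa+1-\varepsilon})$, for any $\kappa\ge2$ and $\varepsilon>0$;*
2. *in time $O(n^{\log_{3/2}\kappa-6})$ on perfect instances, for any $\kappa\ge26$.*

*Proof.* For the algorithms, check the candidates listed in Theorems 3.1 and 3.3. For the lower bounds, take a $q$-CNF formula with $\nu$ variables.

**(1)** *Construction:* Use the instance of Theorem 3.1 with $N=2^{\lceil\nu/(2\kappa+1)\rceil}$. Give each hub $\log_2N$ variables, adding unused ones if needed. Identify its pendant edges with the assignments to these variables. Every block is a group. For each clause, add the group of all voters $(e,J)$ such that $e$ makes a literal of the clause true.

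*Correctness:* The candidates with a supporter in every block are exactly the selections, that is, the truth assignments. A selection has a supporter in a clause group exactly if it satisfies the clause.

The instance is built in time $N\operatorname{poly}(\nu)$ and has $n=O(N)$. The assumed algorithm would thus solve $q$-SAT in time $O(2^{(1-\delta)\nu})$, with $\delta>0$ independent of $q$.

**(2)** *Construction:* Use the instance of Section 3.2 with $b=\lceil\nu/\lambda\rceil$. A word has at least $\nu$ bits, and we identify $\nu$ of them with the variables. Every block is a group. For each clause and each style $\tau$, add the group of all voters $(T,\sigma,\tau)$ such that $\sigma$ makes a literal of the clause true.

*Correctness:* [⇒] Let the word $x$ satisfy the formula. A candidate that spells $x$ is approved by all voters $(T,x|_T,\tau)$. These voters meet every block. They also meet every clause group, because the position of a true literal lies in some admissible $T$.

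[⇐] A candidate with a supporter in every group spells a word $x$, by Lemma 3.4(3). Fix a style $\tau$ hostile to it. For each clause, the supporter $(T,\sigma,\tau)$ in the corresponding group has $\sigma=x|_T$. So $x$ satisfies the clause.

The instance is built in time $2^{2b}\operatorname{poly}(\nu)$ and has $n=O(2^b)$. For $\kappa\ge26$ we have $2<\log_{3/2}\kappa-6<\lambda$, so the assumed algorithm again contradicts SETH. ∎

### 4.2 Utilitarian Welfare

For utilitarian welfare we save on the exponent $2\kappa$ twice. An exchange argument leaves only κ edges to be chosen freely. Matrix multiplication then chooses these at a cost of $n^{\omega/6}$ each, by the following lemma.

**Lemma 4.3 (★).** *Consider a fixed number $k$ of variables with domains of size at most $n$, and a list of at most $n$ terms. Each term is a partial assignment $\pi$ with a rational weight $c_\pi$ of $O(\log n)$ bits. Then*
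$$Z=\sum_x\ \prod_{\pi\subseteq x}c_\pi,$$
*where $x$ ranges over all complete assignments, is computable in time $O(n^{\omega k/6+O(1)})$.*

*Proof sketch.* A term on three or more variables is removed by branching, which fixes three variables at cost $n$. For the remaining terms, we arrange the variables in three parts with about $n^{k/6}$ relevant assignments each, and multiply matrices. ∎

For $F_0\subseteq E$ with $|F_0|\le1$, let $\mathrm{OPT}(F_0)$ be the maximum of $|S(M)|$ over all matchings $M\supseteq F_0$.

**Theorem 4.4.** *$\mathrm{OPT}(F_0)$ is computable in time $O(n^{\omega\kappa/6+O(\log(2\kappa))})$. In particular, Utilitarian Welfare is solvable in this time.*

*Proof.* To *guess* means to try all options and discard inconsistent ones. Each branch returns a number that is at most the welfare of some matching containing $F_0$. So it suffices that one branch returns $\mathrm{OPT}(F_0)$, which we may assume is positive.

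Apply Lemma 3.2 to the supporters of an optimal matching. This yields an optimal $M\supseteq F_0$ and a supporter $r$ such that $r$ and $R=M_r\setminus M$ can be guessed among $O(|V|^{\log_{3/2}\kappa+2})$ options.

**Step 1: Locating the unknown edges.** Let $U$ be the set of endpoints of $R$, and let $X$ be the set of nodes that $M_r$ leaves unmatched. By maximality, no edge lies inside $X$. So every edge of $M\setminus M_r$ joins $U$ to $U\cup X$.

Delete all voters $v$ with $|M_v\setminus M_r|>3\kappa$. By Lemma 2.1 none of them approves $M$, so $M$ remains optimal with the same welfare.

Guess the edges of $M$ inside $U$, and its edges at those nodes of $U$ that have at most $3\kappa$ neighbors in $X$. Let $F$ consist of these edges, $M_r\setminus R$ and $F_0$. Guess the set $H$ of nodes of $U$ that are covered by $M\setminus F$. These guesses have $O(1)$ options in total. We now have $|H|\le2\kappa$ and two invariants:

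- (i) $F_0\subseteq F\subseteq M$, and $M\setminus F$ consists of one edge from each node of $H$ into $X$.
- (ii) Every $M_v$ covers every node of $H$.

To see (ii), note that $M_v$ covers at most $3\kappa$ nodes of $X$. Each $h\in H$ therefore has a neighbor that $M_v$ leaves unmatched, and $M_v$ is maximal.

**Step 2: Reducing to κ unknown edges.** Suppose $t=|H|-\kappa>0$. Let $J_v$ be the set of edges of $M_v$ inside $H$. Let $Q$ be the set of voters $v$ who reject $F$ but approve the matching $F\cup J_v$. The algorithm can compute $Q$. Put $\Gamma=S(M)\setminus S(F)$, and guess which of three cases holds.

*Case (a): $\Gamma=\emptyset$.* Then $F$ is optimal, and we return its welfare.

*Case (b): $\emptyset\ne\Gamma\subseteq Q$.* Let $g$ be the number of matchings in the complete graph on $2\kappa$ nodes. Some $J$ equals $J_v$ for at least $|Q|/g$ voters $v\in Q$. Since $M$ is at least as good as $F\cup J$, we get $|\Gamma|\ge|Q|/g$.

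Every voter of $\Gamma$ names an edge of $M\setminus F$. So one such edge is named by at least $|Q|/(2\kappa g)$ voters of $Q$. A voter names at most $2\kappa$ edges at $H$, so at most $4\kappa^2g$ edges at $H$ are named this often. Guess the edge among them.

*Case (c): there is a voter $v\in\Gamma\setminus Q$.* Put $\phi=|M_v\setminus F|$, $p=|J_v|$ and $\alpha=|M_v\cap(M\setminus F)|$. The voter approves $M$ and rejects $F\cup J_v$, so
$$\phi-\alpha\le\kappa<\phi-p.$$
Thus $\alpha>p$. By (ii), $M_v$ has $|H|-p$ edges at $H$, and none of them lies in $F$. Hence
$$\alpha\ge\phi-\kappa\ge t-p>t-\alpha,$$
which gives $\alpha>t/2$. Guess $v$ and these $\alpha$ edges, among $O(|V|)$ options.

In cases (b) and (c), add the guessed edges to $F$, remove their endpoints from $H$, and repeat while $t>0$. Initially $t\le\kappa$, so there are at most κ rounds. Case (c) more than halves $t$, so it occurs at most $\log_2\kappa+1$ times. Step 2 therefore has $O(|V|^{\log_2\kappa+1})$ branches.

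**Step 3: Choosing the remaining edges.** Now $k=|H|\le\kappa$. For each $h\in H$, introduce a variable $x_h$ that ranges over the edges from $h$ to nodes of $X$ not covered by $F$. Let $f(x)$ count the voters who miss at most κ edges in $F\cup\{x_h:h\in H\}$.

The contribution of voter $v$ is a Boolean function of the $k$ indicators $[x_h\in M_v]$, each of which holds for at most one value of $x_h$. Expanding these functions as multilinear polynomials gives
$$f(x)=\sum_\pi d_\pi\,[\pi\subseteq x],$$
with at most $2^k|V|$ partial assignments $\pi$ and integers $|d_\pi|\le2^k$.

Put $y=|E|^k+1$ and give each such $\pi$ the weight $y^{d_\pi}$. For each pair of values of two different variables that share a node of $X$, add a term of weight zero. There are at most $k|E|$ such pairs.

Lemma 4.3 now computes $Z=\sum_x y^{f(x)}$, where the sum is over the assignments that form a matching. There are fewer than $y$ of these, so the best welfare is $\lfloor\log_yZ\rfloor$. By (i), this equals $\mathrm{OPT}(F_0)$ in the correct branch. Multiplying the time for this step by the number of branches gives the bound. ∎

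The reduction of Boucher and Ma [3] shows that the coefficient $\omega/6$ is optimal under the Clique Hypothesis.

**Theorem 4.5.** *Under the Clique Hypothesis, Utilitarian Welfare is not solvable in time $O(n^{\omega(\kappa+2)/6-\varepsilon})$ for any $\kappa\ge2$ and $\varepsilon>0$, even on disjoint unions of stars.*

*Proof.* *Construction:* Let $k=\kappa+2$, and take an $N$-node graph without isolated nodes. Form a $k$-partite graph $\tilde G$ from $k$ copies of its node set, joining copies of adjacent nodes in different parts. Then $\tilde G$ has a $k$-clique exactly if the given graph does.

For each part, create a star with one edge per node of that part. For each edge of $\tilde G$, create a voter who names the star edges of its two endpoints, and a new private edge in each of the other $k-2$ stars.

*Correctness:* A voter approves a candidate exactly if they share at least two edges. Two edges from different stars lie together in at most one preferred matching. So the welfare is at most $\binom k2$, with equality exactly if all pairs of the candidate's edges are named, and by distinct voters.

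In that case the candidate has no private edge, since the $k-1\ge2$ pairs containing it could be named only by its owner. Hence the candidates of welfare $\binom k2$ are exactly the $k$-cliques of $\tilde G$.

We have $n=O(N^2)$, and the construction takes time $N^{2+o(1)}$. Since $\omega k/3>2$, the assumed algorithm contradicts the hypothesis. ∎

## 5 Condorcet Winners

The same exponent governs the three nontrivial Condorcet problems.

**Theorem 5.1.** *Let $\kappa\ge2$. The problems wCW-Verification, sCW-Verification and sCW-Existence are solvable in time $O(n^{\omega\kappa/6+O(\log\kappa)})$. Under the Clique Hypothesis, none of them is solvable in time $O(n^{\omega(\kappa+2)/6-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.* *Algorithm:* For wCW-Verification, compare the welfare of the given candidate with $\mathrm{OPT}(\emptyset)$. For the other two problems, use Theorem 4.4 to compute
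$$E^*=\{e\in E:\mathrm{OPT}(\{e\})=\mathrm{OPT}(\emptyset)\}.$$
This is the union of all candidates of maximum welfare. The union of two distinct maximal matchings is not a matching. So a strong Condorcet winner exists exactly if $E^*$ is a matching, and then it is $E^*$.

*Lower bound:* In the proof of Theorem 4.5, add one new node to each part of $\tilde G$. Let $M$ be the candidate that selects the new nodes.

If we join all pairs of new nodes but one, then $M$ has welfare $\binom k2-1$. It is a weak Condorcet winner exactly if the original graph has no $k$-clique.

If we join all pairs, then $M$ has welfare $\binom k2$. If the original graph has no $k$-clique, $M$ is the strong Condorcet winner. Otherwise two candidates tie for the maximum, and there is no strong Condorcet winner. ∎

## 6 Conclusion

The exponent $3\kappa$ of Boehmer and Dierking can be lowered to $2\kappa$, and no further, for lists that represent the Pareto frontier. Perfect proposals lower it to $\log_{3/2}\kappa\pm O(1)$. For welfare and Condorcet winners on maximal matchings, the optimal running-time exponent is $(\omega/6+o(1))\kappa$ under the Clique Hypothesis.

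Our computational lower bound for perfect instances concerns Group Egalitarian Welfare only, and we do not claim it for Utilitarian Welfare. It would be interesting to remove the term $O(\log\kappa)$ from Theorem 4.4. The example in Theorem 3.1 is not bipartite, and we have not determined the exact frontier size for bipartite graphs.

## References

1. N. Alon, R. Yuster, U. Zwick. Finding and counting given length cycles. *Algorithmica* 17, 1997.
2. N. Boehmer, J. Dierking. Single-winner voting on matchings. arXiv:2601.19653, 2026.
3. C. Boucher, B. Ma. Closest string with outliers. *BMC Bioinformatics* 12(Suppl 1):S55, 2011.
4. E. Eiben, R. Ganian, I. Kanj, S. Ordyniak, S. Szeider. Finding a cluster in incomplete data. ESA 2022; arXiv:2312.07628.
5. N. Fischer, M. Künnemann, M. Redzic. Conditionally tight algorithms for maximum k-coverage and partial k-dominating set via arity-reducing hypercuts. arXiv:2601.16923, 2026.
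6. J. Gramm, R. Niedermeier, P. Rossmanith. Fixed-parameter algorithms for closest string and related problems. *Algorithmica* 37, 2003.
7. R. Impagliazzo, R. Paturi. On the complexity of k-SAT. *J. Comput. Syst. Sci.* 62, 2001.
8. D. Marx. Closest substring problems with small distances. *SIAM J. Comput.* 38, 2008.
9. J. Nešetřil, S. Poljak. On the complexity of the subgraph problem. *Comment. Math. Univ. Carolin.* 26, 1985.
10. M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. SODA 2010.

## A Full Proofs

*Proof of Lemma 4.3.* After clearing denominators, all numbers below have $O(n\log n)$ bits. Exact arithmetic therefore costs only a factor $n^{O(1)}$.

**Terms on at most two variables.** Suppose first that all terms are of this kind. Up to an explicit factor from the empty terms,
$$Z=\sum_x\prod_i u_i(x_i)\prod_{i<j}\bigl(1+g_{ij}(x_i,x_j)\bigr),$$
where the tables $g_{ij}$ have at most $n$ nonzero entries in total. Call a value of a variable *heavy* if it occurs in more than $\sqrt n$ of these entries, and *light* otherwise. There are at most $2\sqrt n$ heavy values.

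Expand the second product, and decide for each variable whether it is heavy or light. This gives $O(1)$ sums of the form
$$\sum_x\prod_i u_i(x_i)\prod_{ij\in P}g_{ij}(x_i,x_j),$$
where $P$ is a graph on the variables and each variable ranges over only its heavy or only its light values. Fix one such sum.

Let $I$ be the set of light variables that have no light neighbor in $P$. Choose $I'\subseteq I$ maximizing $|I'|-|N_P(I')|$, and put $s=|N_P(I')|$. Comparing with the empty set gives $s\le|I'|$. By the choice of $I'$, every $B\subseteq I\setminus I'$ has at least $|B|$ neighbors outside $N_P(I')$. Hall's theorem thus matches $I\setminus I'$ into the heavy variables outside $N_P(I')$.

Enumerate the $O(n^{s/2})$ assignments to the heavy variables $N_P(I')$. For each of them, every variable of $I'$ can be summed out on its own. This leaves $k'\le k-2s$ variables.

We partition these into single heavy variables and stars of $P$ that have a light center and at least one leaf. The edges of the matching above are such stars. The light variables outside $I$ induce a graph without isolated nodes, which has a spanning forest of such stars. All other remaining variables are heavy.

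Consider a star on $c$ variables. At most $n\cdot(\sqrt n)^{c-2}=n^{c/2}$ assignments make all its edge factors nonzero. They can be listed by choosing a nonzero entry for one edge, and then one of at most $\sqrt n$ values for each further leaf. A single heavy variable has at most $2\sqrt n$ values.

Order the $k'$ variables so that each star is contiguous, and cut the order into three parts of size at most $\lceil k'/3\rceil$. At most two stars are cut. Enumerate the values of their centers, in at most $n^2$ ways. Each leaf of a cut star then has at most $\sqrt n$ relevant values. Hence each part has $O(n^{k'/6+1/2})$ relevant assignments.

Every factor involves at most two parts. The sum is therefore the trace of a product of three matrices indexed by these assignments. Using matrix multiplication with exponent $\omega+1/(k+1)$, the total exponent of $n$ is at most
$$\frac s2+\frac{\omega(k-2s)}6+O(1)\le\frac{\omega k}6+O(1).$$

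**General terms.** Let $\pi_1,\dots,\pi_q$ be the terms on at least three variables. Let $\Pi_i(x)$ be the product of the weights of the terms contained in $x$, ignoring $\pi_{i+1},\dots,\pi_q$. Then
$$\Pi_i(x)-\Pi_{i-1}(x)=(c_{\pi_i}-1)\,[\pi_i\subseteq x]\,\Pi_{i-1}(x),$$
and so
$$Z=\sum_x\Pi_0(x)+\sum_{i=1}^q(c_{\pi_i}-1)\sum_{x\supseteq\pi_i}\Pi_{i-1}(x).$$
The first sum has only terms on at most two variables. After substituting $\pi_i$, each inner sum is an instance of the lemma with at most $k-3$ variables and at most $n$ terms. There are $q\le n$ such instances. Since $\omega\ge2$,
$$1+\frac{\omega(k-3)}6\le\frac{\omega k}6.$$
Induction on $k$ thus gives the claimed bound, with the same absolute constant in the exponent. ∎
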